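\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{An $O(n\log n)$ Algorithm for Setup-Free Lot Sizing with a One-Breakpoint All-Units Discount, Arbitrary Prices, Inventory Bounds and Backlogging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-item lot sizing over $n$ periods with an all-units discount at one breakpoint common to all periods, linear holding and backlogging costs, and no setup costs or production capacities. We give an exact algorithm that uses $O(n\log n)$ arithmetic operations and comparisons when both the prices and the inventory bounds vary arbitrarily over time. This running time was known only without backlogging, and only for non-increasing prices or for unlimited storage. For arbitrary prices with inventory bounds, the best previous bound was $O(n^3)$. We also prove that computing the optimal cost takes $\Omega(n\log n)$ operations in the algebraic computation tree model, even with constant prices and no backlogging. The algorithm is therefore optimal in that model.
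\end{abstract}

\section{Introduction}
A firm that buys stock ahead of demand usually does so for one of two reasons: a large order earns a discount, or prices are about to rise. Both motives compete for the same storage space. Lot sizing with an all-units discount, time-varying prices and inventory bounds is a basic model of this trade-off. In it, an order of at least $Q$ units is charged a lower price on every unit.

For the version without setup costs, Down et al.~\cite{down} gave an $O(n^2)$ algorithm for bounded inventory and non-increasing prices. Papadopoulos~\cite{p25} lowered this to $O(n\log n)$, with time-varying capacities. Two later papers of his remove the assumption on prices. One keeps the $O(n\log n)$ bound but needs unlimited storage~\cite{p26b}. The other allows inventory bounds but takes $O(n^3)$ time~\cite{p26a}. With unlimited storage, any order can be moved back to the cheapest earlier period, which makes the prices monotone in effect. An inventory bound can forbid that move. Table~\ref{tab:summary} lists these results along with some for models with setup costs.

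In this paper we obtain $O(n\log n)$ time for arbitrary prices and arbitrary inventory bounds together, and we also allow backlogging.

\subsection{Problem Analogy}
As in~\cite{p25}, the case without backlogging can be pictured as the gas station problem~\cite{khuller} on a fixed route:
\begin{itemize}
\item periods are stations, and demands are the distances between them;
\item the total amount of fuel bought so far is the point of the road that the vehicle can reach;
\item the fuel of a station can serve only a certain stretch of road, which begins at the station and is limited by the tank.
\end{itemize}
A refueling plan cuts the road into pieces and assigns each piece to a station that can serve it. Pieces of length at least $Q$ get the discount. The algorithms of \cite{p25,p26a,p26b} advance from one station to the next. Ours advances along the road, and considers at each point all stations that can serve it.

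\subsection{A brief description of the result}
Our model has one breakpoint common to all periods, linear holding and backlogging costs, and no setup costs or production capacities. The whole instance is known in advance, and arithmetic operations and comparisons have unit cost. We prove the following.
\begin{enumerate}
\item For arbitrary prices and inventory bounds, the optimal cost can be computed in $O(n\log n)$ time and $O(n)$ space (Theorems~\ref{thm:correct} and~\ref{thm:time}). An optimal plan can be computed in $O(n\log n)$ time and space (Theorem~\ref{thm:plan}).
\item Every algebraic computation tree that computes the optimal cost has depth $\Omega(n\log n)$ (Theorem~\ref{thm:lower}). The hard instances have constant prices, time-varying holding costs and no backlogging, and they belong to the models of both \cite{p25} and~\cite{p26b}.
\end{enumerate}

We replace the $n$ value functions of the usual dynamic program by a single function $G$ of the cumulative purchase quantity. We sweep its domain in $O(n)$ stages and store $G$ only on a window of length $Q$. In each stage, $G$ is the minimum of a concave envelope and a modified translate of an earlier part of $G$, and these two functions cross at most once. The main difficulty is that a period can become attractive only because a cheaper one has reached its storage limit. Its best order may then start at a quantity that has already left the window. We show that $O(n)$ such starting points suffice for the whole run, and that the sweep finds them while it deletes dominated parts of the window.

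Several ingredients come from earlier work. The lazy translation by $Q$ in a balanced tree, the pruning by slope thresholds and the merge at a single crossing point appear in \cite{p25,p26b} for monotone (effective) prices. Combining orders by subadditivity is used in \cite{p26a,p26b}. Reading inventory bounds as time windows is due to Wolsey~\cite{wolsey}, and envelopes of lines are a classical tool in lot sizing~\cite{whk}. Our proofs do not depend on the results of these papers. The algorithm of~\cite{p26b} has one feature that ours lacks: it works online.

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|>{\raggedright\arraybackslash}p{3.3cm}|>{\raggedright\arraybackslash}p{5.3cm}|>{\raggedright\arraybackslash}p{3.5cm}|>{\raggedright\arraybackslash}p{2.3cm}|}
\hline
\textbf{Reference} & \textbf{Purchase cost} & \textbf{Inventory} & \textbf{Time}\\ \hline
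Federgruen and Lee (1990) \cite{fl} & One-breakpoint discount with setups, non-increasing costs & Unbounded & $O(n^3)$\\ \hline
Koca et al.\ (2014) \cite{koca} & Piecewise concave, $m$ common breakpoints & Concave costs & $O(n^{2m+3})$\\ \hline
Ou (2017) \cite{ou} & Piecewise linear, $m$ common breakpoints & Unbounded & $O(n^{m+2}\log n)$\\ \hline
Papadopoulos (2024) \cite{p24} & Piecewise linear, $m$ common breakpoints & Unbounded & $O(n^{m+2})$\\ \hline\hline
Down et al.\ (2021) \cite{down} & Non-increasing prices & Bounded & $O(n^2)$\\ \hline
Papadopoulos (2025) \cite{p25} & Non-increasing prices & Variable bounds & $O(n\log n)$\\ \hline
Papadopoulos (2026) \cite{p26a} & Arbitrary prices & Variable bounds & $O(n^3)$\\ \hline
Papadopoulos (2026) \cite{p26b} & Arbitrary prices & Unbounded & $O(n\log n)$\\ \hline
This paper & Arbitrary prices & Variable upper and lower bounds, backlogging & $O(n\log n)$\\ \hline
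\end{tabular}
\caption{Related results. The last five rows concern a one-breakpoint all-units discount with linear inventory costs and no setup costs. The first four allow setup costs and are not covered by our result.}
\label{tab:summary}
\end{table}

\section{Organization of the Paper}
Section~\ref{sec:problem} states the model, and Section~\ref{sec:defs} defines the function $G$ and the objects used to describe it. Section~\ref{sec:lemmas} proves the structural lemmas. Section~\ref{sec:alg} gives the algorithm, its correctness and running time, the lower bound, and the recovery of a plan. Section~\ref{sec:concl} concludes. The Appendix implements the auxiliary procedures.

\section{Problem Definition}\label{sec:problem}
We are given a breakpoint $Q>0$ and, for each period $t=1,\dots,n$:
\begin{itemize}
\item a demand $d_t\ge0$;
\item a regular price $p_{1,t}$ and a discounted price $p_{2,t}\le p_{1,t}$;
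\item a unit holding cost $h_t\ge0$ and a unit backlogging cost $g_t\ge0$;
\item bounds $\underline B_t\le\overline B_t$ on the net inventory at the end of the period.
\end{itemize}
All data are finite real numbers, and no relation between different periods is assumed. With $a^+=\max\{a,0\}$, the problem is
\[
\begin{aligned}
\OPT=\min\quad&\sum_{t=1}^n\bigl(p_t(x_t)+h_tI_t^++g_t(-I_t)^+\bigr)\\
\text{s.t.}\quad&I_0=0,\qquad I_t=I_{t-1}+x_t-d_t,&&t=1,\dots,n,\\
&x_t\ge0,\qquad \underline B_t\le I_t\le\overline B_t,&&t=1,\dots,n,
\end{aligned}
\]
where $p_t(x)=p_{1,t}x$ for $x<Q$ and $p_t(x)=p_{2,t}x$ for $x\ge Q$.

Setting $\underline B_t=0$ forbids backlogging. The post-order capacity $I_{t-1}+x_t\le B(t)$ of~\cite{p25} is the bound $\overline B_t=B(t)-d_t$. The final inventory may be prescribed or left free within its bounds.

Write $D_t=\sum_{s\le t}d_s$ and $X_t=\sum_{s\le t}x_s$. Unlimited backlog is the case $\underline B_t=-D_t$. Unlimited storage is also covered when prices are nonnegative. To see this, let $\Lambda=\max\{D_n,\max_t(D_t+\underline B_t)\}$. If $j$ is the first period with $X_j>\Lambda$, replace every $X_t$ with $t\ge j$ by $\min\{X_j,\Lambda+Q\}$. This keeps the plan feasible, keeps the price tier of order $j$, and does not raise the cost. So we may impose $X_t\le\Lambda+Q$.

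\section{Preliminary Definitions}\label{sec:defs}
We call a value of the cumulative purchase quantity a \emph{level}. Put $L_0=0$ and
\[
L_t=\max\{L_{t-1},\,D_t+\underline B_t\},\qquad U_t=\min_{s\ge t}\,(D_s+\overline B_s).
\]
Both sequences are non-decreasing. The feasible plans are the sequences $0=X_0\le X_1\le\dots\le X_n$ with $L_t\le X_t\le U_t$. One exists exactly when $L_t\le U_t$ for all $t$, which we assume from now on.

We also assume $L_n=U_n=:Y$. This is arranged by appending a period with zero demand, zero prices and zero inventory costs, whose two bounds on the level equal $U_n$. Every plan extends to that period in one way and at no cost. The case $Y=0$ is trivial, so let $Y>0$.

\begin{definition}[Cost functions]
For each period $t$ let
\begin{gather*}
H_t(y)=h_t(y-D_t)^++g_t(D_t-y)^+,\qquad K_t(y)=\sum_{s\ge t}H_s(y),\\
\Phi_t(y)=p_{2,t}\,y+K_t(y),\qquad C_t(u,v)=\Phi_t(v)-\Phi_t(u).
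\end{gather*}
\end{definition}

\begin{observation}\label{obs:shape}
(i) If $s\le t$, then $\Phi_s-\Phi_t$ is convex, being a linear function plus $H_s+\dots+H_{t-1}$.

(ii) $K_t$ is affine on $(-\infty,D_t]$, and $K_t-K_1$ is affine on $[D_t,\infty)$. The function $K_1$ is affine between consecutive points $D_j$. All the coefficients follow from prefix sums in $O(n)$ time. Hence $K_t(y)$ can be evaluated in constant time once the position of $y$ among $D_1,\dots,D_n$ is known.
\end{observation}

The \emph{chord slope} of a function $f$ on $[a,b]$ is $(f(b)-f(a))/(b-a)$. We often use that for convex $f$ it is non-decreasing in $a$ and in $b$.

\begin{definition}[Lots and tilings]
Let $J_t=[L_{t-1},U_t]$. A \emph{lot} of period $t$ is an interval $[u,v]\subseteq J_t$ with $u<v$, of one of two kinds:
\begin{itemize}
\item a \emph{regular} lot has any length and costs $p_{1,t}(v-u)+K_t(v)-K_t(u)$;
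\item a \emph{discounted} lot has length at least $Q$ and costs $C_t(u,v)$.
\end{itemize}
A \emph{tiling} of $[0,y]$ is a finite sequence of lots placed end to end from $0$ to $y$. Their periods may repeat and may come in any order. For $y\in[0,Y]$, let $G(y)$ be the least cost of a tiling of $[0,y]$, with $G(0)=0$.
\end{definition}

The intervals $J_t\supseteq[L_{t-1},L_t]$ cover $[0,Y]$, so tilings exist. Let $E$ be the set of points of $[0,Y]$ among $0$ and the numbers $D_t,L_t,U_t$. Between consecutive points of $E$, the cheapest regular rate
\[
\alpha(y)=\min\{p_{1,t}+K_t'(y):\ y\in J_t\}
\]
is constant.

\begin{observation}\label{obs:G}
The minimum defining $G(y)$ is attained, and $G$ is lower semicontinuous. Indeed, a tiling has at most $Y/Q$ discounted lots, and the best way to tile the rest costs the integral of $\alpha$ over it. Once the periods of the discounted lots are fixed, their endpoints and $y$ range over a compact set on which the cost is continuous.
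\end{observation}

\begin{definition}[Leaders]
Period $t$ is \emph{eligible} at a level $z\in(0,Y]$ if $[z-Q,z]\subseteq J_t$. The \emph{leader} $\lambda(z)$ is the eligible period that minimizes $C_t(z-Q,z)$, with ties broken in favor of the largest index. If no period is eligible, we put $\lambda(z)=\min\{t:U_t\ge z\}$. In both cases $U_{\lambda(z)}\ge z$.
\end{definition}

\begin{definition}[Profiles]
A \emph{profile} is a function $f$ on $[a,b]$ together with \emph{knots} $a=\kappa_0<\dots<\kappa_q=b$, such that $f$ is concave on each \emph{arc} $[\kappa_{i-1},\kappa_i]$, and is continuous with finitely many linear pieces on $[\kappa_{i-1},\kappa_i)$. We allow $a=b$. Thus $f$ is right-continuous, and its only discontinuities are downward jumps at knots. The \emph{closure} of $f$ with slope $\gamma$ is
\[
f^\gamma(y)=\min_{a\le v\le y}\{f(v)+\gamma(y-v)\}.
\]
An arc is \emph{$\gamma$-steep} if its chord slope exceeds $\gamma$.
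\end{definition}

Note that $f^\gamma(y)-\gamma y$ is non-increasing. Chord slopes of arcs play the part of the MV thresholds of~\cite{p25}.

\section{Key Properties and Lemmas}\label{sec:lemmas}

\begin{lemma}[Plans and tilings]\label{lem:tiling}
We have $\OPT=K_1(0)+G(Y)$. An optimal tiling of $[0,Y]$ gives an optimal plan, in which $x_t$ is the total length of the lots of period $t$.
\end{lemma}
\begin{proof}
The inventory cost of a plan is
\[
\sum_sH_s(X_s)=K_1(0)+\sum_t\bigl(K_t(X_t)-K_t(X_{t-1})\bigr).
\]
For a feasible plan, the intervals $[X_{t-1},X_t]\subseteq J_t$ with $x_t>0$ tile $[0,Y]$. Declaring those with $x_t\ge Q$ discounted shows that $K_1(0)+G(Y)\le\OPT$.

Conversely, take a tiling of $[0,Y]$ and define $x_t$ as in the statement. Let $S_s$ be the union of the lots of periods at most $s$, so that $S_s$ has measure $X_s$. These lots lie in $[0,U_s]$, and all other lots lie in $[L_s,Y]$. Hence $[0,L_s)\subseteq S_s\subseteq[0,U_s]$, and the plan is feasible.

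If period $t$ has a discounted lot, then $x_t\ge Q$ and the plan pays $p_{2,t}$ for all its units. Otherwise it pays at most $p_{1,t}$ per unit. In both cases it pays no more than the price terms of the lots. The remaining terms of the lot costs add up to
\[
\sum_s\int_{S_s}H_s'(y)\,dy\ \ge\ \sum_s\int_0^{X_s}H_s'(y)\,dy=\sum_sH_s(X_s)-K_1(0),
\]
because each $H_s'$ is non-decreasing. So the plan costs at most $K_1(0)$ plus the cost of the tiling.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $[u,y]$ be a discounted lot of period $t$, let $z\in(0,Y]$, and let $\tau=\lambda(z)$.
\begin{enumerate}
\item[(a)] If $z\le u+Q$ and $t<\tau$, then $[u,y]\subseteq J_\tau$ and $C_\tau(u,y)\le C_t(u,y)$.
\item[(b)] If $z\ge y$ and $t>\tau$, then $[u,y]\subseteq J_\tau$ and $C_\tau(u,y)<C_t(u,y)$.
\end{enumerate}
Moreover, $\lambda$ is non-decreasing.
\end{lemma}
\begin{proof}
(a) We have $U_\tau\ge U_t\ge y\ge z$. So $\tau$ is not the first period whose upper bound reaches $z$, and it must be eligible at $z$. Then $L_{t-1}\le L_{\tau-1}\le z-Q\le u$. This shows that $[u,y]\subseteq J_\tau$ and that $t$ is eligible at $z$. By the choice of $\tau$, the convex function $\Phi_t-\Phi_\tau$ has nonnegative chord slope on $[z-Q,z]$. Since $u\ge z-Q$ and $y\ge z$, the same holds on $[u,y]$.

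(b) We have $L_{\tau-1}\le L_{t-1}\le u\le z-Q$ and $y\le z\le U_\tau\le U_t$. So $[u,y]\subseteq J_\tau$, and both periods are eligible at $z$. By the tie rule, the convex function $\Phi_\tau-\Phi_t$ has negative chord slope on $[z-Q,z]$, and hence on $[u,y]$.

Finally, let $z<z'$. If no period is eligible at $z$, then $U_{\lambda(z')}\ge z$ gives $\lambda(z)\le\lambda(z')$. Otherwise $[z-Q,z]$ is a discounted lot of period $\lambda(z)$. If $\lambda(z)>\lambda(z')$, part (b) would make $\lambda(z')$ eligible at $z$ and strictly cheaper there, which is impossible.
\end{proof}

\paragraph{Implications of Lemma~\ref{lem:exchange}.}
The leader changes at fewer than $n$ levels, whatever the prices are. This monotonicity replaces the monotonicity of prices, and it lets us divide $[0,Y]$ into $O(n)$ simple parts.

\subsection{Stages and rays}

\begin{definition}[Stages]
The \emph{checkpoints} $0=y_0<y_1<\dots<y_N=Y$ are the levels at which $\lambda$ changes and the points $e+iQ\le Y$ with $e\in E$ and $i\in\{0,1,2,3\}$. Thus $N=O(n)$. \emph{Stage} $k$ is the interval $[y_{k-1},y_k]$. A stage is \emph{long} if its length exceeds $Q$. It is \emph{active} if it is not long and some period is eligible in its interior.
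\end{definition}

In the interior of stage $k$, the set of eligible periods, the leader and the regular rate are constant. We denote the last two by $\lambda_k$ and $\alpha_k$, and we put $\lambda_{N+1}=n$. Every $\Phi_t$ is affine on $[y_{k-1},y_k]$ and on $[y_{k-1}-Q,y_k-Q]$. A period eligible in the interior of a stage is eligible at its endpoints as well.

\begin{lemma}[Long stages]\label{lem:long}
Let $[l,r]$ be a long stage with leader $\tau$. Then $\tau$ is eligible throughout the stage. On $[l-Q,r]$, the function $G$ is affine and $G-\Phi_\tau$ is constant.
\end{lemma}
\begin{proof}
Let $e$ be the largest point of $E$ with $e\le l$. Then $e+3Q\le l$, since otherwise one of $e+Q,e+2Q,e+3Q$ would lie in $(l,l+Q]\subset(l,r)$. There is no point of $E$ in $(e,r)$. So every $K_t$ is affine on $[e,r]$, and every $J_t$ either contains $[e,r]$ or misses $(e,r)$. The periods of the first kind exist, and they are exactly those eligible inside the stage. Hence $\tau$ is one of them. The slope $\beta$ of $\Phi_\tau$ on $[e,r]$ is the lowest cost per unit length of any lot there, regular or discounted.

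Let $y\in[e+2Q,r]$. For every $v\in[e,e+Q]$, the interval $[v,y]$ is a discounted lot of period $\tau$, so $G(y)\le G(v)+\beta(y-v)$. For the converse, take an optimal tiling of $[0,y]$, and let $[u,w]$ be its lot with $u\le e<w$. Put $v=\min\{w,e+Q\}$. Then $[u,v]$ is still a lot of the same kind, and the part of the tiling beyond $v$ costs at least $\beta(y-v)$. Therefore
\[
G(y)-\beta y=\min_{e\le v\le e+Q}\{G(v)-\beta v\}.
\]
The right side does not depend on $y$, and $l-Q\ge e+2Q$.
\end{proof}

\begin{definition}[Rays]
For $1\le k\le N$ and each period $t$ with $\lambda_k\le t\le\lambda_{k+1}$ that is eligible at $y_k$, the \emph{ray} of period $t$ \emph{created} at $y_k$ is the function
\begin{equation}\label{eq:ray}
\rho_{k,t}(y)=\Phi_t(y)+\min_{L_{t-1}\le u\le y_k-Q}\{G(u)-\Phi_t(u)\},\qquad y\in[y_k,U_t].
\end{equation}
A ray is \emph{live} in a stage if its domain contains the stage.
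\end{definition}

If we list the rays by increasing $k$, and then by increasing $t$, their periods are non-decreasing. There are at most $N+n$ rays. Each value $\rho_{k,t}(y)$ is the cost of a tiling of $[0,y]$ that ends with a discounted lot $[u,y]$, so $\rho_{k,t}(y)\ge G(y)$.

\begin{lemma}[Rays suffice]\label{lem:rays}
Let $[u,y]$ be a discounted lot of period $t$, and suppose that $[u+Q,y]$ contains a checkpoint. Then some ray $\rho$ is defined at $y$ and satisfies $\rho(y)\le G(u)+C_t(u,y)$.
\end{lemma}
\begin{proof}
Let $y_i,\dots,y_j$ be the checkpoints in $[u+Q,y]$, and note that $i\ge1$. Stage $i$ has an interior point $z\le u+Q$. So if $t<\lambda_i$, Lemma~\ref{lem:exchange}(a) lets us replace $t$ by $\lambda_i$. If $t>\lambda_{j+1}$, then $j<N$, stage $j+1$ has an interior point $z\ge y$, and Lemma~\ref{lem:exchange}(b) lets us replace $t$ by $\lambda_{j+1}$.

We may thus assume $\lambda_k\le t\le\lambda_{k+1}$ for some $k$ with $i\le k\le j$. Since $[y_k-Q,y_k]\subseteq[u,y]\subseteq J_t$, the ray $\rho_{k,t}$ exists and is defined at $y$, and $u$ is allowed in its minimum.
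\end{proof}

Fix a stage $[l,r]=[y_{k-1},y_k]$ and write $\tau=\lambda_k$. On this stage, let
\[
R(y)=\min\Bigl(\{G(l)+\alpha_k(y-l)\}\cup\{\rho(y):\rho\text{ is live}\}\Bigr).
\]
This is a minimum of affine functions, so it is concave, and $R(l)=G(l)$. If the stage is not active, put $F=R$. If it is active, let $\beta$ be the slope of $\Phi_\tau$ on $[l,r]$, and define on $[l,r]$
\begin{equation}\label{eq:F}
\gamma=\min\{\alpha_k,\beta\},\qquad P(y)=G(y-Q)+C_\tau(y-Q,y),\qquad F=\min\{R,P^\gamma\}.
\end{equation}

\begin{lemma}[Stage recurrence]\label{lem:recurrence}
We have $G=F$ on $[l,r)$. The value $G(r)$ is the least of $F(r)$ and the values at $r$ of the rays created at $r$.
\end{lemma}
\begin{proof}
Every term in these formulas is the cost of a tiling. This is clear for $R$ and for the rays. The term $P(v)+\gamma(y-v)$ is obtained by extending an optimal tiling of $[0,v-Q]$. If $\gamma=\beta$, we add the discounted lot $[v-Q,y]$ of period $\tau$. Otherwise we add the discounted lot $[v-Q,v]$ and, if $v<y$, a regular lot $[v,y]$. So the formulas are upper bounds on $G$.

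For the reverse inequality we first note that
\begin{equation}\label{eq:lip}
F(y)\le F(v)+\alpha_k(y-v)\qquad(l\le v\le y\le r).
\end{equation}
This holds for $R$, which is concave and starts with slope at most $\alpha_k$. It holds for $P^\gamma$ because $\gamma\le\alpha_k$.

Take an optimal tiling of $[0,y]$, where $y\in[l,r]$. If none of its discounted lots ends beyond $l$, we can cut it at $l$, and $G(y)\ge G(l)+\alpha_k(y-l)\ge F(y)$. Otherwise let $[u,v]$, of period $t$, be its last discounted lot. Then $v>l$ and
\[
G(y)\ge G(u)+C_t(u,v)+\alpha_k(y-v).
\]
By \eqref{eq:lip}, we are done if $F(v)\le G(u)+C_t(u,v)$.

\smallskip\noindent\textbf{Case 1: $[u+Q,v]$ contains a checkpoint.}
Let $\rho$ be the ray given by Lemma~\ref{lem:rays}. If it was created at $r$, then $v=y=r$ and $\rho(r)\le G(r)$, as required. Otherwise its domain starts at or before $l$ and ends at a checkpoint that is at least $v>l$. So it is live, and $F(v)\le\rho(v)\le G(u)+C_t(u,v)$.

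\smallskip\noindent\textbf{Case 2: $l<u+Q\le v<r$.}
Period $t$ is eligible at $v$, so the stage is active or long. By Lemma~\ref{lem:exchange} with $z=u+Q$ or $z=v$, we may assume $t=\tau$. In an active stage,
\[
G(u)+C_\tau(u,v)=P(u+Q)+\beta(v-u-Q)\ge P^\gamma(v)\ge F(v).
\]
In a long stage, Lemma~\ref{lem:long} shows that the ray $\rho_{k-1,\tau}$ exists and is live, and that
\[
F(v)\le\rho_{k-1,\tau}(v)\le\Phi_\tau(v)+(G-\Phi_\tau)(l-Q)=G(u)+C_\tau(u,v).\qedhere
\]
\end{proof}

\begin{lemma}[Single crossing]\label{lem:cross}
In an active stage, each affine function $\ell$ in the definition of $R$ has slope at least $\gamma$. Hence $P^\gamma-\ell$ and $P^\gamma-R$ are non-increasing on $[l,r]$.
\end{lemma}
\begin{proof}
The regular term has slope $\alpha_k\ge\gamma$. A live ray $\rho_{i,t}$ has $i\le k-1$, so $t\le\lambda_{i+1}\le\tau$. Its period is eligible at $y_i\le l$ and has $U_t\ge r$, so it is eligible at every $z\in(l,r)$. The convex function $\Phi_t-\Phi_\tau$ therefore has nonnegative chord slope on $[z-Q,z]$, and hence nonnegative slope at $z$. So the ray has slope at least $\beta\ge\gamma$. The last claim follows because $P^\gamma(y)-\gamma y$ is non-increasing.
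\end{proof}

\subsection{Steep arcs and their use}
It remains to evaluate the minimum in \eqref{eq:ray}, which ranges over levels that the algorithm no longer stores. Suppose that in an active stage $[l,r]$ we hold $G$ on $[l-Q,r-Q]$ as a profile. Since $C_\tau(y-Q,y)$ is affine in $y$ on the stage, $P$ is a profile with the same knots translated by $Q$.

\begin{definition}[Candidates]
The \emph{candidates} of stage $[l,r]$ are:
\begin{itemize}
\item the level $r-Q$, if $r\ge Q$;
\item if the stage is active, the levels $\kappa-Q$, where $\kappa$ is the left knot of a $\gamma$-steep arc of $P$.
\end{itemize}
\end{definition}

\begin{lemma}[Candidates suffice]\label{lem:cand}
Suppose that such a profile is given for every active stage among $1,\dots,k$. Then, for every ray $\rho_{k,t}$, the minimum in \eqref{eq:ray} is attained at a candidate of one of the stages $1,\dots,k$.
\end{lemma}
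\begin{proof}
Let $u$ be the largest minimizer of $\varphi=G-\Phi_t$ on $[L_{t-1},y_k-Q]$. It exists by Observation~\ref{obs:G}. If $u+Q$ is a checkpoint, then $u$ is a candidate.

Otherwise $u+Q$ is interior to a stage $[l,r]$ of index at most $k$. Its leader $\tau$ satisfies $\tau\le\lambda_k\le t$, and $t$ is eligible at $u+Q$. As $L_{t-1}+Q$ and $y_k$ are checkpoints, the whole interval $[l-Q,r-Q]$ lies in the range of the minimum. On this interval $\Phi_t$ is affine.

A concave function with an interior minimum is constant. Since $u$ is the largest minimizer, $G$ is not concave on any neighborhood of $u$. By Lemma~\ref{lem:long} the stage is not long. It is therefore active, and $u$ is a knot of the given profile. Let $u'$ be the next knot. Then $u<u'\le r-Q\le l<u+Q$ and $\varphi(u')>\varphi(u)$.

The convex function $\Phi_\tau-\Phi_t$ has nonpositive chord slope on $[u,u+Q]$, because $\tau$ is the leader at $u+Q$. The same then holds on $[u,u']$. Hence
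\[
G(u')-G(u)>C_t(u,u')\ge C_\tau(u,u').
\]
Using $P(y)=(G-\Phi_\tau)(y-Q)+\Phi_\tau(y)$, we obtain
\[
P(u'+Q)-P(u+Q)>\beta(u'-u)\ge\gamma(u'-u).
\]
So the arc of $P$ that starts at $u+Q$ is $\gamma$-steep, and $u$ is a candidate.
\end{proof}

\paragraph{Implications of Lemma~\ref{lem:cand}.}
The candidates do not depend on the period $t$ that will later ask for them. Also, computing $P^\gamma$ removes every $\gamma$-steep arc. The amortization that pays for the closures will therefore bound the number of candidates too.

\section{The Algorithm}\label{sec:alg}
\subsection{General Overview}
Algorithm~\ref{alg:main} processes the stages from left to right. At the start of stage $[l,r]$ it holds a profile $W$ of $G$ on $[(l-Q)^+,l]$. In an active stage it detaches the oldest part of $W$, turns that part into $P^\gamma$, merges it with $R$, and attaches the result at the other end. No part of $W$ is ever copied.

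\begin{algorithm}[htbp]
\caption{Sweep over the levels}\label{alg:main}
\DontPrintSemicolon
Compute the stages with their leaders and regular rates\;
$W\gets$ the one-point profile with value $0$ at level $0$\;
\For{$k\gets1$ \KwTo $N$}{
  $[l,r]\gets[y_{k-1},y_k]$; list the linear pieces of $R$\;
  \eIf{stage $k$ is active}{
    $(W',W)\gets\textsc{Split}(W,r-Q)$\;
    Turn $W'$ into $P$ by one \textsc{Move}\;
    Turn $P$ into $P^\gamma$ by \textsc{Close}; for each reported knot $\kappa$, record the candidate $\kappa-Q$ with value $P(\kappa)-C_\tau(\kappa-Q,\kappa)$\;
    $y^*\gets\max_\ell\textsc{Cross}(P^\gamma,\ell)$, over the lines $\ell$ of the pieces of $R$\;
    $F\gets$ the profile equal to $R$ at levels below $y^*$ and to $P^\gamma$ on the rest of $[l,r]$\;
  }{
    $F\gets R$, as a profile with one arc\;
  }
  $W\gets\textsc{Join}(W,F)$\;
  \If{$r\ge Q$}{
    Discard the part of $W$ below $r-Q$; record the candidate $r-Q$ with value $W(r-Q)$\;
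  }
  Compute the rays created at $r$, taking the minimum in \eqref{eq:ray} over candidates only\;
  Lower $W(r)$ to the least of $W(r)$ and the values of these rays at $r$\;
}
\Return $K_1(0)+W(Y)$\;
\end{algorithm}

\subsection{Auxiliary procedures used by Algorithm~\ref{alg:main}}
The algorithm uses the following operations on profiles. An operation that builds new profiles consumes the old ones.
\begin{description}
\item[\textsc{Create}:] builds a one-point profile, or a one-arc profile from the sorted pieces of a continuous concave function.
\item[\textsc{Evaluate}$(f,y)$:] returns $f(y)$ and an arc containing $y$.
\item[\textsc{Split}$(f,y)$:] returns the restrictions of $f$ to the two closed intervals that meet at $y$.
\item[\textsc{Join}$(f_1,f_2)$:] concatenates profiles on $[a,b]$ and $[b,c]$ with $f_2(b)\le f_1(b)$, keeping the value $f_2(b)$. With $b=c$, this lowers the last value of $f_1$.
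\item[\textsc{Move}$(f,\delta,a,b)$:] replaces $f$ by $y\mapsto f(y-\delta)+ay+b$.
\item[\textsc{Cross}$(f,\ell)$:] for an affine $\ell$ with $f-\ell$ non-increasing, returns the first level at which $f\le\ell$, or $+\infty$ if there is none.
\item[\textsc{Close}$(f,\gamma)$:] reports, from left to right, the left knots of the $\gamma$-steep arcs of $f$ with their values, and replaces $f$ by $f^\gamma$.
\end{description}

The next three lemmas are proved in the Appendix. In them, $M\ge2$.

\begin{lemma}[Preprocessing]\label{lem:pre}
The checkpoints, the type of each stage, and all $\lambda_k$ and $\alpha_k$, with a period attaining each $\alpha_k$, can be computed in $O(n\log n)$ time and $O(n)$ space.
\end{lemma}

\begin{lemma}[Queues of lines]\label{lem:queue}
Consider $M$ operations on an initially empty first-in first-out queue of lines. Each operation is an insertion, a removal of the oldest line, a query for the lowest line at an arbitrary point, or a request to list the lower envelope on an interval. Suppose that each requested interval starts at or after the end of the previous one. Then the operations take $O(M\log M)$ time and $O(M)$ space, and they list $O(M)$ pieces in total.
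\end{lemma}

\begin{lemma}[Profile operations]\label{lem:profile}
The closure $f^\gamma$ of a profile is a profile. On each arc of the profile returned by \textsc{Close}, with left knot $\kappa$,
\begin{equation}\label{eq:arc}
f^\gamma(y)=\min\{f(y),\,f(\kappa)+\gamma(y-\kappa)\}.
\end{equation}
Consider $M$ profile operations, starting with no profiles, in which \textsc{Create} receives at most $M$ pieces in total. They take $O(M\log M)$ time and $O(M)$ space, and they report $O(M)$ knots in total.
\end{lemma}

\subsection{Correctness of the Algorithm}
\begin{theorem}\label{thm:correct}
For every feasible instance of the problem of Section~\ref{sec:problem}, Algorithm~\ref{alg:main} returns $\OPT$.
\end{theorem}
\begin{proof}
We show by induction that the following hold after iteration $k$.
\begin{itemize}
\item[(I1)] $W$ is a profile of $G$ on $[(y_k-Q)^+,y_k]$.
\item[(I2)] The candidates of stages $1,\dots,k$ have been recorded in non-decreasing order, with their values of $G$.
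\item[(I3)] The rays created at $y_1,\dots,y_k$ have been computed exactly.
\end{itemize}
They hold for $k=0$. In iteration $k$, (I1) gives $G(l)$ and (I3) gives the live rays, so $R$ is correct.

If the stage is active, then $l\ge Q$ and $r-Q\le l$. So $W'$ is a profile of $G$ on $[l-Q,r-Q]$, and $P$, $P^\gamma$ and the reported candidates are correct. Since $R$ is concave, it is the minimum of the lines of its pieces. By Lemma~\ref{lem:cross}, each call of \textsc{Cross} is valid, and for $y\in[l,r]$ we have $P^\gamma(y)\le R(y)$ exactly when $y\ge y^*$. So the algorithm builds the function $F$ of~\eqref{eq:F}. If $y^*$ is finite, then $P^\gamma(y^*)\le R(y^*)$, and one \textsc{Create}, one \textsc{Split} and one \textsc{Join} produce $F$ as a profile. If $y^*=+\infty$, then $F=R$.

In every stage, Lemma~\ref{lem:recurrence} gives $F=G$ on $[l,r)$. Hence $W$ and $F$ can be joined, and the result equals $G$ except possibly at $r$. In particular the value recorded for $r-Q$ is correct. The candidates of this stage lie in $[l-Q,r-Q]$ and are recorded from left to right, which proves (I2). Lemma~\ref{lem:cand} then gives (I3), and the second part of Lemma~\ref{lem:recurrence} gives (I1).

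At the end $W(Y)=G(Y)$, and Lemma~\ref{lem:tiling} completes the proof.
\end{proof}

\subsection{Time Complexity Analysis}
\paragraph{Model of computation.}
The operations $+,-,\times,\div$ and comparisons on real numbers have unit cost. Rounding is not used.

\begin{theorem}\label{thm:time}
For the problem of Section~\ref{sec:problem} (one common breakpoint, no setup costs, linear holding and backlogging costs, arbitrary prices and inventory bounds), Algorithm~\ref{alg:main} can be implemented deterministically in $O(n\log n)$ time and $O(n)$ space.
\end{theorem}
\begin{proof}
There are $O(n)$ stages and $O(n)$ rays, and Lemma~\ref{lem:pre} covers the preprocessing. Three tasks remain.

\smallskip\noindent\textbf{Listing the envelopes $R$.}
For a ray $\rho_{k,t}$ put $\mu=\min\{\max\{D_t,y_k\},U_t\}$. By Observation~\ref{obs:shape}(ii), the ray is a line on $[y_k,\mu]$, and it is $K_1$ plus a line on $[\mu,U_t]$. We keep two queues. The first line enters the first queue at level $y_k$ and leaves it at $\mu$. The second line enters the second queue at $\mu$ and leaves it at $U_t$. The numbers $y_k$, $\mu$ and $U_t$ are checkpoints, and each is non-decreasing along the list of rays. So both queues are first-in first-out.

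In each stage we list the two envelopes and add $K_1$, which is affine on the stage, to the second. We then merge them with the regular term in linear time. By Lemma~\ref{lem:queue}, this takes $O(n\log n)$ time over all stages, and the functions $R$ have $O(n)$ pieces in total.

\smallskip\noindent\textbf{Maintaining $W$.}
A stage uses one \textsc{Cross} for each piece of $R$, and $O(1)$ other profile operations. The only pieces passed to \textsc{Create} are those of $R$. So Lemma~\ref{lem:profile} applies with $M=O(n)$. The time is $O(n\log n)$, and there are $O(n)$ candidates.

\smallskip\noindent\textbf{Computing the rays.}
Split the range in \eqref{eq:ray} into the two possibly empty intervals
\[
[L_{t-1},\ \min\{D_t,y_k-Q\}]\qquad\text{and}\qquad[\max\{L_{t-1},D_t\},\ y_k-Q].
\]
On the first, $\Phi_t(u)=au+b$ for known $a,b$. Minimizing over its candidates $u$ is a query at $\xi=a$ among the lines $\xi\mapsto G(u)-u\xi$. On the second, $\Phi_t(u)=K_1(u)+a'u+b'$. Minimizing over its candidates is a query at $\xi=a'$ among the lines $\xi\mapsto G(u)-K_1(u)-u\xi$.

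All four endpoints are non-decreasing along the list of rays, and the candidates are recorded in sorted order. We therefore use two more queues. Before each query we insert the candidates up to the right endpoint and remove those below the left endpoint. Each candidate enters each queue at most once, so Lemma~\ref{lem:queue} gives $O(n\log n)$ time.

\smallskip
Apart from this, the algorithm makes $O(n)$ evaluations of functions $K_t$, at $O(\log n)$ time each. Every structure uses $O(n)$ space.
\end{proof}

\subsection{A matching lower bound}
For fixed $n$, our algorithm unfolds into an algebraic computation tree of depth $O(n\log n)$. To show that this depth is necessary we use the theorem of Ben-Or~\cite{benor}: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $c$ connected components has depth at least $c_1\log c-c_2m$, for absolute constants $c_1,c_2>0$.

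\begin{theorem}\label{thm:lower}
Every algebraic computation tree that computes $\OPT$ for $n$ periods with real data has depth $\Omega(n\log n)$. This holds even for $Q=1$, constant prices, no backlogging and free final inventory, with time-varying holding costs. Storage may be unlimited, or limited by any post-order capacities $B(t)\ge2$.
\end{theorem}
\begin{proof}
It suffices to treat $n=2m+1$ with $m\ge2$, since a last period with zero demand and zero holding cost can be appended. Put $\varepsilon=1/(50m^4)$ and $\eta=1/(10m)$. For $z\in[0,m]^m$, take $p_{1,t}=4m$ and $p_{2,t}=0$ for all $t$. Let $d_1=1$ and $h_n=1/\varepsilon$, and for $k=1,\dots,m$ let
\[
d_{2k}=\varepsilon z_k,\qquad d_{2k+1}=1-\varepsilon z_k,\qquad h_{2k-1}=4m,\qquad h_{2k}=1.
\]
Define
\[
\psi(z)=\min_{w\ge0}\bigl(w+|\{k:z_k>w\}|\bigr).
\]
Then $\psi(z)\le m$, and the minimum is attained at some $w\le m$. We claim that
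\begin{equation}\label{eq:psi}
|\OPT(z)-\psi(z)|\le\eta.
\end{equation}

For the upper bound, let $w$ be a minimizer. Order $1+\varepsilon w$ in period $1$. For each $k$, order one unit in period $2k$ if $z_k>w$, and in period $2k+1$ otherwise. All orders are discounted, and the stock never exceeds $2$. Every odd period ends with inventory $\varepsilon w$. Period $2k$ ends with $1+\varepsilon(w-z_k)$ if $z_k>w$, and with $\varepsilon(w-z_k)$ otherwise. So the plan is feasible, and it costs at most $\psi(z)+4m^3\varepsilon+m^2\varepsilon\le\psi(z)+\eta$.

For the lower bound, it suffices to consider a plan of cost less than $m$. Write $I_{2k-1}=\varepsilon w_k$ for $k=1,\dots,m+1$, and put $w=w_{m+1}$. The cost bound forces $\varepsilon w_k<1/4$ for $k\le m$. It also forces the orders smaller than $1$ to total less than $1/4$. Now
\[
x_{2k}+x_{2k+1}=1+\varepsilon(w_{k+1}-w_k)>3/4,
\]
so one of these two orders is at least $1$. Hence $w_k\le w_{k+1}$ for all $k\le m$. If $z_k>w$, then $x_{2k+1}\le1-\varepsilon z_k+\varepsilon w_{k+1}<1$. In that case $x_{2k}\ge1$, and so $I_{2k}\ge1-\varepsilon m$. The holding costs of period $n$ and of the even periods are thus at least
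\[
w+(1-\varepsilon m)\,|\{k:z_k>w\}|\ge\psi(z)-\varepsilon m^2\ge\psi(z)-\eta.
\]
This proves \eqref{eq:psi}.

Consider the set
\[
Z=\Bigl\{z\in[0,m]^m:\ \textstyle\sum_kz_k=m(m+1)/2,\ \ \OPT(z)\ge m-\eta\Bigr\}.
\]
A permutation of $(1,\dots,m)$ has $\psi=m$, so it lies in $Z$. Now let $z\in Z$ have sorted coordinates $z_{(1)}\le\dots\le z_{(m)}$. By \eqref{eq:psi}, $\psi(z)\ge m-2\eta$, and the choice $w=z_{(j)}$ gives $z_{(j)}\ge j-2\eta$. The sum constraint then gives $z_{(j)}\le j+2\eta(m-1)$. So $|z_{(j)}-j|<1/5$, and the coordinates of $z$ are distinct. Their order is therefore constant on each connected component of $Z$, and $Z$ has at least $m!$ components.

A tree that computes $\OPT$ decides membership in $Z$ with $O(m)$ further steps. By Ben-Or's theorem, its depth is $\Omega(m\log m)$.
\end{proof}

\subsection{Recovering the optimal decisions}
\begin{theorem}\label{thm:plan}
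For every feasible instance of the problem of Section~\ref{sec:problem}, an optimal plan can be computed in $O(n\log n)$ time and $O(n\log n)$ space.
\end{theorem}
\begin{proof}
Store with each ray its period and its minimizer $u$, and with each piece of $R$ the term it comes from. Log every memory write of Algorithm~\ref{alg:main}. Undoing the log lets us revisit the stages in reverse order and inspect each $R$ and $P^\gamma$, within the stated bounds.

We build an optimal tiling from right to left, starting at $y=Y$. Let $[l,r]$ be the stage with $l<y\le r$. By Lemma~\ref{lem:recurrence}, one of the following attains $G(y)$.
\begin{itemize}
\item A ray that is live, or that was created at $y=r$. We output its lot $[u,y]$ and continue from $u$.
\item The regular term of $R$. We output the regular lot $[l,y]$ and continue from $l$.
\item The value $P^\gamma(y)$. Let $\kappa$ be the left knot of an arc of $P^\gamma$ containing $y$. Put $v=\kappa$ if $P^\gamma(y)=P^\gamma(\kappa)+\gamma(y-\kappa)$, and $v=y$ otherwise. By \eqref{eq:arc}, $P^\gamma(y)=P(v)+\gamma(y-v)$. We output the one or two lots described in the proof of Lemma~\ref{lem:recurrence} and continue from $v-Q\le l$.
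\end{itemize}
Each step moves to a level at most $l$, except that a ray created at $r$ may move to an interior point of the stage. So there are at most two steps per stage. Lemma~\ref{lem:tiling} converts the resulting $O(n)$ lots into an optimal plan.
\end{proof}

\begin{observation}[Integer quantities]
If $Q$, the demands and the bounds are integers, then rounding each $X_t$ of an optimal plan down gives an integral optimal plan. Indeed, for $\theta\in[0,1)$ the plan $\lfloor X_t+\theta\rfloor$ is feasible, and orders of at least $Q$ stay at least $Q$. Each $H_t$ is affine between consecutive integers, so for uniformly random $\theta$ the expected cost is at most $\OPT$. Hence almost every $\theta$ gives an optimal plan, and all small $\theta$ give the plan $\lfloor X_t\rfloor$.
\end{observation}

\section{Conclusion}\label{sec:concl}
Lot sizing with one common all-units breakpoint, linear inventory costs and no setup costs or production capacities can be solved with $O(n\log n)$ arithmetic operations. This holds for arbitrary prices and inventory bounds, with or without backlogging, and the bound is tight for algebraic computation trees.

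The absence of setup costs is used throughout: it lets us cut regular lots anywhere and compare two periods on a single window of length $Q$. Whether the problem with arbitrary setup costs has a near-linear algorithm is not settled here. Our lower bound also leaves open whether integer instances can be solved faster on a word RAM.

\section{Appendix}
We use height-balanced search trees. On $M$ nodes they support search, insertion, deletion, split and join in $O(\log M)$ time~\cite{brass}. The same bounds hold with a subtree maximum and a constant-size lazy tag at each node, if the tag is pushed down whenever the node is visited.

\subsection{Computing the stages}
\begin{proof}[Proof of Lemma~\ref{lem:pre}]
We use a stack of intervals, as is usual for monotone minimizers~\cite{hl}. Period $t$ is eligible on $A_t=[L_{t-1}+Q,U_t]$, and both ends of $A_t$ are non-decreasing in $t$. We process the periods with $A_t\ne\emptyset$ in increasing order. The stack lists, from left to right, the intervals on which each processed period is the best eligible one so far.

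For $s<t$, the function
\[
\Delta_{s,t}(z)=C_s(z-Q,z)-C_t(z-Q,z)
\]
is continuous, and it is non-decreasing by Observation~\ref{obs:shape}(i). An earlier period that is eligible at a point of $A_t$ is eligible at all smaller points of $A_t$. Hence $t$ takes over a final segment of $A_t$, possibly empty. No interval on the stack extends beyond $U_t$. So we pop the intervals that $t$ takes over completely, shorten at most one more, and push at most one. This requires $O(n)$ comparisons of two periods in total.

A comparison finds the first $z$ in an interval with $\Delta_{s,t}(z)\ge0$, if there is one. The breakpoints of $\Delta_{s,t}$ belong to the list of all $D_j$ and $D_j+Q$. We sort this list once, and for each entry $z$ we store the positions of $z$ and $z-Q$ among the $D_j$. Then $\Delta_{s,t}$ can be evaluated at an entry in constant time. A binary search and one linear equation complete the comparison in $O(\log n)$ time.

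Where no period is eligible, $\lambda$ is read off the sequence $U_t$. Sorting now gives the checkpoints, the leaders and the types of the stages.

Finally, the periods with $J_t\supseteq[l,r]$ form an interval of indices. On the stage $[l,r]$, the regular rate of such a period is
\[
p_{1,t}-\sum_{s\ge t}g_s\quad\text{if }D_t\ge r,\qquad\qquad p_{1,t}-\sum_{s<t}h_s+K_1'\quad\text{if }D_t\le l.
\]
So $\alpha_k$ is found by two range-minimum queries on fixed arrays, in $O(\log n)$ time.
\end{proof}

\subsection{Queues of lines}
\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Under insertions only, a lower envelope can be kept in a balanced tree ordered by slope. An insertion that expels $j$ lines takes $O((1+j)\log M)$ time, and each line is expelled at most once.

We combine this with the folklore simulation of a queue by two stacks. New lines are inserted into a \emph{back} envelope, and removals are served by a \emph{front} envelope. When a removal finds the front empty, we insert all lines of the queue into it, from newest to oldest, recording the changes, and we clear the back. A removal then undoes the most recent insertion into the front, at the cost of that insertion. Each line is inserted at most twice. So the updates take $O(M\log M)$ time and $O(M)$ space. A point query is a binary search in each envelope.

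To list the envelope on an interval, we list both envelopes there and merge them. It remains to count their breakpoints that lie strictly inside the requested intervals. Charge a breakpoint of the back envelope to the line on its left. At all larger abscissae, that line is strictly above a line that stays in the back as long as it does. So it is never charged in the back again. Charge a breakpoint of the front envelope to the line on its right. At all smaller abscissae, that line is strictly above a line that entered the front together with it and is still there. So it was never charged in the front before. Each line is thus charged at most twice, and $O(M)$ pieces are listed.
\end{proof}

\subsection{Profiles}
\begin{proof}[Proof of Lemma~\ref{lem:profile}]
\emph{Shape of the closure.} Put $w(y)=f(y)-\gamma y$, so that $f^\gamma(y)-\gamma y$ is the prefix minimum of $w$. Since $w$ is concave on each arc, this prefix minimum is the least of $w(y)$ and the values of $w$ at the knots up to $y$. Call a knot a \emph{record} if $w$ is no larger there than at every earlier knot. The first knot is a record.

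Let $\kappa_i<\kappa_j$ be consecutive records, and let $\ell$ be the line of slope $\gamma$ through $(\kappa_i,f(\kappa_i))$. Then $f^\gamma=\min\{f,\ell\}$ on $[\kappa_i,\kappa_j]$. We have $f\ge\ell$ at $\kappa_i,\dots,\kappa_{j-1}$, and by concavity on all of $[\kappa_i,\kappa_{j-1}]$. On the last arc, $f\ge\ell$ holds on an initial interval, after which $w$ is concave and decreasing. So $f^\gamma(y)-\gamma y$ is first constant and then concave and decreasing, and $[\kappa_i,\kappa_j]$ is a single arc of $f^\gamma$. Beyond the last record, $f^\gamma$ is the line of slope $\gamma$ through that record, and $f$ lies on or above it. This proves that $f^\gamma$ is a profile and that \eqref{eq:arc} holds for these arcs.

\smallskip\noindent\emph{Node structure.} An outer tree has one node for each arc $[\kappa,\kappa']$. The node stores $\kappa$, $\kappa'$, $f(\kappa)$, $f(\kappa')$ and the largest chord slope in its subtree. It also stores numbers $\delta,a,b$, a value $c\in\mathbb R\cup\{+\infty\}$, and an inner tree with the pieces of a continuous concave function $\phi$. Together they represent
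\[
f(y)=\min\{\phi(y-\delta)+ay+b,\ \ f(\kappa)+c(y-\kappa)\},\qquad y\in[\kappa,\kappa').
\]
The first term equals $f(\kappa)$ at $y=\kappa$. The second term is omitted if $c=+\infty$.

\smallskip\noindent\emph{Lazy tags.} To \emph{cap} an arc at $c$ is to replace $f$ on it by $\min\{f(y),f(\kappa)+c(y-\kappa)\}$. We do this only when the chord slope is at most $c$, so the values at both knots stay the same. Two caps combine into the smaller one. A cap at $c$ followed by $\textsc{Move}(f,\delta,a,b)$ equals that move followed by a cap at $c+a$. Any sequence of moves and caps is therefore one move followed by one cap, which is a tag of constant size. A tag is applied to a node in constant time, without touching its inner tree, and it adds $a$ to the subtree maximum.

To \emph{expose} an arc, we push down the tags above its node and write its cap into the inner tree. The cap line passes through the left end of a concave function, so it is the smaller term on an initial interval. One search and one split replace that interval by a single piece. This takes $O(\log M)$ time and creates at most one piece. Discarded subtrees are not traversed.

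\smallskip\noindent\emph{Operations other than \textsc{Close}.} \textsc{Create} takes time linear in its input, and \textsc{Move} puts a tag on the root. \textsc{Evaluate} and \textsc{Split} locate and expose one arc, and then search or split its inner tree; \textsc{Split} also splits the outer tree. \textsc{Join} updates the right value of the last arc of $f_1$ and joins the outer trees. Lowering that value keeps the arc concave.

\textsc{Cross} finds the first knot with $f\le\ell$ by binary search, and returns $+\infty$ if there is none. If that knot is not the left end, it exposes the preceding arc and searches its inner tree. The answer is a root of one linear equation, or the knot itself.

Apart from the input of \textsc{Create}, each of these operations takes $O(\log M)$ time and creates $O(1)$ arcs and pieces.

\smallskip\noindent\emph{\textsc{Close}.} While some arc is $\gamma$-steep, we find the leftmost one from the subtree maxima. All earlier arcs have chord slope at most $\gamma$, so its left knot is a record. Its right knot is not. We scan to the right until the next record or the end of the profile, reporting the $\gamma$-steep arcs on the way. We then replace the scanned arcs by the single arc described above. If the scan ends at a record, we expose the last scanned arc and reuse its inner tree, replacing an initial part by one piece on $\ell$. Otherwise the new arc consists of one piece.

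The new arc is not $\gamma$-steep, so every $\gamma$-steep arc of $f$ is reported exactly once. When the loop stops, we cap the whole tree at $\gamma$. This does not change the new arcs, and it produces $f^\gamma$ on every other arc, since both knots of such an arc are records.

\smallskip\noindent\emph{Total cost.} A scan of $j$ arcs takes $O(j\log M)$ time, reports at most $j$ knots and creates $O(1)$ pieces. It lowers the number of arcs by $j-1$. Every scan, except possibly the last of a call, has $j\ge2$. The other operations create $O(M)$ arcs, so $O(M)$ arcs are scanned in total. The bounds on time, space and reported knots follow.
\end{proof}

\end{document}
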